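# Single-shot lossy compression: the price of conditional fidelity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kostina showed that if the excess distortion probability is constrained for almost every source realization, the minimum quantizer entropy exceeds the minimal mutual information $R$ by at most $\ln(R+1)+O(1)$ nats. We determine what stronger conditional guarantees cost, on standard Borel alphabets and without common randomness. If $k$ conditional expectations are constrained, the worst-case gap is $\ln(R+1)+\ln(k+1)+O(1)$. As $R\to\infty$, our upper and lower bounds differ by at most $\gamma+o(1)$ uniformly in $k$, where $\gamma$ is Euler's constant, and by $o(1)$ for $k=1$. If the conditional law of a single distortion must be stochastically dominated by a given atomless law, the logarithm doubles: the worst-case gap is $2\ln R+2-\gamma+o(1)$. A doubled logarithm already occurs for fair coin flips under Hamming distortion with a uniformly distributed target.

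## I. Introduction

A randomized *quantizer* maps a source $X\in\mathcal X$ to a discrete reproduction $Y\in\mathcal Y$, using coins that the decoder does not see. Its output entropy $H(Y)$ gives the expected prefix-free description length to within one bit. A fidelity constraint is *conditional* if it must hold for $P_X$-a.e. realization of the source, with averaging over the coins only. Examples are a bound on the excess distortion probability given $X$, and the unbiasedness requirement $\mathbb E[Y|X]=X$ used in gradient compression.

Let $H$ be the least entropy, and $R$ the least mutual information $I(X;Y)$, compatible with the constraint. Kostina [1, Th. 3] proved that $H\le R+\ln(R+1)+O(1)$ under one conditional excess distortion constraint. In this paper we ask how much more can be demanded of each source realization before this bound fails, and by how much it then fails.

We treat two kinds of constraints. The first restricts $k$ conditional expectations, on top of a guaranteed distortion. We show that this adds at most $\ln(k+1)+O(1)$ to the bound, however large the alphabets are, and we construct sources that need this much. For $k=1$ we also find the exact worst-case constant as $R\to\infty$. For $k\ge2$ an interval of length $\gamma\approx0.577$ remains. The second kind restricts the conditional excess distortion probability at all thresholds at once, for a single distortion measure. Here the worst-case entropy is $R+2\ln R+2-\gamma+o(1)$.

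The bound in [1] descends from that of Posner and Rodemich [2] for guaranteed distortion. With common randomness, the strong functional representation lemma [3] reproduces a whole kernel $P_{Y|X}$, and therefore meets any conditional constraint. Li [4] found its optimal form, $R+\ln R+1-\gamma+o(1)$. Our lower bounds exceed this by $\ln(k+1)$ and by $\ln R+1$, so these terms measure the value of common randomness. Under an expected distortion constraint, common randomness can be removed by mixing two codebooks [3], and Flamich et al. [5] use this to characterize the entropy within 2.45 bits. That argument does not apply here, because every $x$ has its own constraints. Newman's method [6] meets such constraints only approximately, at a cost that depends on the source alphabet. Prescribing the whole kernel without common randomness leads to exact common information [7]. Unbiased quantizers for the Euclidean ball were built from convex hulls of random points in [8].

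Our upper bounds use the Poisson codebook of [3], with the index coded given the codebook as in [4], [5]. Under moment constraints, the encoder solves a linear program over the codewords. Its analysis adapts the duality idea of Dyer, Frieze and McDiarmid [9] and the counting of pivotal constraints in [10], [11]. Our lower bounds spread the sizes of distortion balls over many scales, which is the known mechanism behind a single logarithm [3], [12], and use a standard majorization argument (cf. [13]).

Section II treats conditional moments, Section III a single conditional moment, and Section IV conditional distortion profiles.

Alphabets are standard Borel, functions are measurable, and logarithms are natural. We set $H(Y)=\infty$ if $Y$ is not discrete, and write $h$ for differential entropy. A distortion measure is a map $\mathsf d\colon\mathcal X\times\mathcal Y\to[0,\infty]$, and $\mathcal B_t(x)\triangleq\{y:\mathsf d(x,y)\le t\}$.

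## II. Conditional moments

Fix a distortion measure $\mathsf d$, a threshold $d\in[0,\infty]$, a function $\mathsf g\colon\mathcal X\times\mathcal Y\to\mathbb R^k$ and a Borel set $\mathcal C\subseteq\mathbb R^k$. A kernel $P_{Y|X}$ is *feasible* if
$$\mathsf d(X,Y)\le d\quad\text{and}\quad \mathbb E[\mathsf g(X,Y)|X]\in\mathcal C\quad\text{a.s.},\tag{1}$$
where the conditional expectation is required to converge absolutely. Define
$$H_X\triangleq\inf H(Y),\qquad R_X\triangleq\inf I(X;Y),\tag{2}$$
with both infima over feasible kernels. The second problem is convex whenever $\mathcal C$ is. Guaranteed distortion is the case $k=0$. The conditional excess distortion of [1] is the case $k=1$, $d=\infty$, with $\mathsf g$ an indicator and $\mathcal C=[0,\epsilon]$.

For $r\ge0$, let $\rho(r)$ be the root in $[1,\infty)$ of
$$\rho-\ln\rho=r+1.\tag{3}$$
This function is continuous and increasing, with $\rho(0)=1$. Since $\ln\rho\le\rho/e$, we have $\rho(r)\le\frac{e}{e-1}(r+1)$. Substituting into (3) gives
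$$\rho(r)\le r+\ln(r+1)+1.46,\qquad \rho(r)=r+\ln r+1+O\!\left(\tfrac{\ln r}{r}\right)\ \text{ as } r\to\infty.\tag{4}$$

**Theorem 1** (conditional moments: quantizer entropy). *If $R_X<\infty$, then*
$$R_X\le H_X\le\rho(R_X)+\ln(k+1).\tag{5}$$

*Proof.* The first inequality holds because $I(X;Y)\le H(Y)$.

For the second, fix $r>R_X$ and a feasible kernel with $I(X;Y)<r$. Draw a codebook $\Pi=\{(T_i,Y_i)\}_{i\ge1}$ independently of $X$. Here $T_1<T_2<\cdots$ are the arrivals of a unit-rate Poisson process, and the $Y_i$ are i.i.d. from $P_Y$, independently of the arrivals. Put
$$\mathsf v_x(y)\triangleq\mathsf g(x,y)-\mathbb E[\mathsf g(X,Y)|X=x].$$
Call a finitely supported probability vector $w$ *balanced* for $x$ if $\sum_iw_i\mathsf v_x(Y_i)=0$, and $Y_i\in\mathcal B_d(x)$ whenever $w_i>0$. An encoder that outputs $Y_i$ with balanced probabilities $w_i$ satisfies (1).

For $\tau>0$, let
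$$V(x)\triangleq\inf_{w\text{ balanced}}\ \sum_iw_i\ln\left(1+\frac{T_i}{\tau}\right).\tag{6}$$
The main step is that, for $P_X$-a.e. $x$,
$$\mathbb E\big[e^{V(x)}\big]\le\left(1+\frac{k+1}{\tau}\right)e^{D(P_{Y|X=x}\|P_Y)}.\tag{7}$$
This is proved in Appendix B. In particular, balanced vectors exist almost surely. Take $\tau=(k+1)/(\rho(r)-1)$. By Jensen's inequality and (3),
$$\mathbb E[V(X)]\le I(X;Y)+\ln\rho(r)<\rho(r)-1.\tag{8}$$

A nearly optimal $w$ can be selected measurably. Among the balanced vectors supported in a given finite set, the cost is minimized at a vertex. The support of a vertex indexes affinely independent vectors $\mathsf v_x(Y_i)$, and so determines the weights. Thus (6) is an infimum over countably many supports. Enumerate them, and take the first whose cost is at most $V(x)+\eta$, where $\eta>0$ is smaller than the slack in (8).

Draw the index $K$ from the selected vector. Then $\mathbb E[\ln(1+T_K/\tau)]\le\rho(r)-1$, and (28) in Appendix A gives
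$$H(K|\Pi)\le\rho(r)+\ln(k+1).$$
By Fubini's theorem, almost every codebook has a balanced vector for $P_X$-a.e. $x$. Fix such a codebook for which the entropy of $K$ is at most its average. The reproduction $Y_K$ is then feasible, and its entropy is at most that of $K$. Let $r\downarrow R_X$. ∎

As an example, let $X\in\mathbb R^n$ with $\mathbb E\|X\|^2\le\sigma^2$, and require $\mathbb E[Y|X]=X$ and $\mathbb E[\|Y-X\|^2|X]\le\delta$ a.s. Here $k=n+1$. Adding white Gaussian noise is feasible, so $R_X\le\frac n2\ln(1+\sigma^2/\delta)$. For fixed $\sigma^2/\delta$, Theorem 1 gives an exactly unbiased quantizer within $2\ln n+O(1)$ of $R_X$, with no shared dither or rotation.

To see how far (5) can be improved, let $\overline H_k(R)$ be the supremum of $H_X$ over all sources and constraints (1) with $k$ moments and $R_X\le R$.

**Theorem 2** (conditional moments: worst case). *For all $k\ge0$ and $R>1$,*
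$$\overline H_k(R)\ge R+\ln(R-1)+\ln(k+1)+1-\gamma.\tag{9}$$
*In the example that establishes (9), the bound survives private randomization at the decoder: $H(W)$ is at least the right side of (9) whenever $X-W-Y$ is a Markov chain and $P_{Y|X}$ is feasible. In addition, for $k\ge1$,*
$$\overline H_k(0)\ge\ln k+1.\tag{10}$$

Combine (4) and (5) with (9) for $R\ge2$, and with (10) and monotonicity for $R<2$. This gives
$$\overline H_k(R)=R+\ln(R+1)+\ln(k+1)+O(1)\tag{11}$$
uniformly over $R\ge0$ and $k\ge0$. At $R=0$, the bound (5) is tight to within $1/k$. As $R\to\infty$, it is tight to within $\gamma+o(1)$, uniformly in $k$.

The proof uses two lemmas, which will serve again in Section IV.

**Lemma 1.** *Let $W$ be discrete, and let $T>0$ have a density, with $\mathbb E[\ln T]$ and $h(\ln T)$ finite. Suppose that for every integer $M\ge1$ and every set $\mathcal M$ of at most $M$ values,*
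$$\mathbb P[W\in\mathcal M]\le\mathbb P[T\le M].\tag{12}$$
*Then $H(W)\ge h(T)=\mathbb E[\ln T]+h(\ln T)$.*

*Proof.* Let $q_1\ge q_2\ge\cdots$ be the probabilities of $W$. By (12), the rank of $W$ in this list stochastically dominates $\lceil T\rceil$. Since $\ln(1/q_i)$ is nondecreasing in $i$, we get $H(W)\ge\mathbb E[\ln(1/q_{\lceil T\rceil})]$. This is at least $h(T)$, because $t\mapsto q_{\lceil t\rceil}$ is a probability density. ∎

We mostly apply the lemma to $T=c\,\xi\,U^{-a}$, where $a,c>0$, $\xi$ is unit exponential, and $U$ is an independent uniform variable on $(0,1)$. We have $\mathbb E[\ln\xi]=-\gamma$ and $h(\ln T)\ge h(-a\ln U)=1+\ln a$. Hence
$$\mathbb P[T>M]=\mathbb E\big[e^{-MU^a/c}\big],\qquad h(T)\ge\ln c+a+\ln a+1-\gamma.\tag{13}$$

A *labeled source* has $\mathcal Y=\{1,2,\ldots\}$ and $X=(S,Z_1,Z_2,\ldots)$, where $S$ is uniform on $(0,1)$. Given $S$, the labels $Z_y\in\{1,\ldots,m,*\}$ are i.i.d. with $\mathbb P[Z_y=j|S]=b_j(S)$.

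**Lemma 2.** *Suppose that $\mathbb E[\ln(1/b_j(S))]<\infty$ for all $j$, and let $(p_1,\ldots,p_m)$ be a probability vector. Over the kernels that satisfy*
$$\mathbb P[Z_Y=j|X]=p_j\quad\text{a.s.},\qquad j=1,\ldots,m,\tag{14}$$
*we have*
$$\inf I(X;Y)\le\sum_{j=1}^mp_j\,\mathbb E\left[\ln\frac{p_j}{b_j(S)}\right].\tag{15}$$

The proof is in Appendix C.

*Proof of Theorem 2.* Put $m=k+1$ and $a=R-\ln2-\frac1{4R}$, so that $a>R-1>0$. Take the labeled source with
$$b_1=\cdots=b_m=b\triangleq1-e^{-\beta},\qquad\beta\triangleq\frac{S^a}{2m}.$$
Impose (14) with $p_j=1/m$. This has the form (1): the guaranteed constraint forbids the label $*$, and the $k$ moments fix the probabilities of labels $1,\ldots,k$.

Since $b\ge\beta e^{-\beta/2}$, Lemma 2 gives
$$R_X\le\mathbb E\left[\ln\frac1{mb}\right]\le\ln2+a+\frac1{4(a+1)}\le R.$$

Now let $X-W-Y$ be feasible with $W$ discrete, and let $\mathcal N_w$ be the support of $P_{Y|W=w}$. Call the message $w$ *$j$-usable* if no element of $\mathcal N_w$ has label $*$ and some element has label $j$. Because $*$ is forbidden, an output with label $j$ a.s. comes from a $j$-usable message.

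Condition on $S$. If $|\mathcal N_w|=\nu<\infty$, then $w$ is $j$-usable with probability at most $\nu b(mb)^{\nu-1}\le b$, since $mb\le\frac12$. If $\nu=\infty$, the probability is zero. Order the labels so that $*$ is lowest and $j$ is highest. Being $j$-usable is then an increasing event in the independent labels. By Harris's inequality [14], which states that decreasing events in independent variables are positively correlated, a set $\mathcal M$ of at most $M$ messages contains no $j$-usable one with probability at least $(1-b)^M=e^{-M\beta}$.

Each label $j$ must be output with conditional probability $1/m$. Therefore
$$\mathbb P[W\notin\mathcal M]\ge\frac1m\sum_{j=1}^m\mathbb P[\mathcal M\text{ has no $j$-usable message}]\ge\mathbb E\big[e^{-M\beta}\big].$$
Lemma 1 and (13) with $c=2m$ yield
$$H(W)\ge R+\ln a-\frac1{4R}+\ln m+1-\gamma.$$
With $z=\frac1{4R}$ and $c_0=1-\ln2$,
$$ae^{-z}\ge a(1-z)=R-1+c_0-\tfrac14-z(c_0-z)\ge R-1,$$
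because $c_0-\frac14-\frac14c_0^2>0$. This proves the claim for $W$, and $W=Y$ gives (9).

For (10), take $b_j=p_j=1/m$ instead. Lemma 2 gives $R_X=0$. A set of at most $M$ reproductions misses label $j$ with probability at least $(1-1/m)^M\ge e^{-M/k}$. As above, (12) holds for $W=Y$ and $T=k\xi$, and $h(k\xi)=\ln k+1$. ∎

For $k\ge1$, the constraint in this example is equivalent to
$$\mathbb P\big[Z_Y\in\{j,*\}\,\big|\,X\big]\le\frac1{k+1}\quad\text{a.s.},\qquad j=1,\ldots,k+1,$$
as one sees by summing over $j$. So the term $\ln(k+1)$ is already forced by $k+1$ constraints of exactly the type studied in [1].

## III. A single conditional moment

For $k=1$, the lower bound (9) has the right constant. For $\ell\ge1$, define
$$\kappa(\ell)\triangleq\ell+\ln\ell+1-\gamma+\frac{2\ln\ell+3}{\ell}.\tag{16}$$

**Theorem 3** (single conditional moment: worst case). *For $R\ge1$ we have $\overline H_1(R)\le\kappa(R+\ln2)$. Consequently, as $R\to\infty$,*
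$$\overline H_1(R)=R+\ln R+\ln2+1-\gamma+O\!\left(\tfrac{\ln R}{R}\right).\tag{17}$$

*Proof.* Fix $r>R$ and a feasible kernel with $I(X;Y)<r$. Use the codebook from the proof of Theorem 1. Appendix D shows that, for $k=1$ and $P_X$-a.e. $x$,
$$\mathbb E\left[\inf_{w\text{ balanced}}\sum_iw_i\ln T_i\right]\le D(P_{Y|X=x}\|P_Y)+\ln2-\gamma.\tag{18}$$
Selecting $w$ as before gives $\mathbb E[\ln T_K]\le r+\ln2-\gamma$. By (29) in Appendix A, $H(K|\Pi)\le\kappa(r+\ln2)$. Fix a codebook and let $r\downarrow R$. The matching lower bound is (9). ∎

Thus, in the worst case and for large $R$, one conditional moment on top of a guaranteed distortion costs exactly one bit more than the bound of [4] for common randomness. We do not know whether the constant in (9) is also exact for $k\ge2$.

## IV. Conditional distortion profile

We now keep a single distortion measure and constrain every threshold. Let $\Delta\in[0,\infty]$ be a random variable with a given law, the *profile*. We require that, almost surely,
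$$\mathbb P[\mathsf d(X,Y)>t|X]\le\mathbb P[\Delta>t]\quad\text{for all }t\ge0.\tag{19}$$
Guaranteed distortion corresponds to a constant $\Delta$. Conditional excess distortion corresponds to $\Delta\in\{d,\infty\}$ with $\mathbb P[\Delta=\infty]=\epsilon$.

Define $H_X(\Delta)$ and $R_X(\Delta)$ as in (2), with (19) in place of (1). Let $\overline H_\Delta(R)$ be the supremum of $H_X(\Delta)$ over all sources and distortion measures with $R_X(\Delta)\le R$.

**Theorem 4** (distortion profile: quantizer entropy). *For every profile and every $R\ge1$,*
$$\overline H_\Delta(R)\le\kappa\big(\min\{\rho(R),\,R+H(\Delta)\}\big).\tag{20}$$

*Proof.* Fix $r>R$ and a kernel satisfying (19) with $I(X;Y)<r$. By the quantile coupling, applied conditionally on $X$, we may realize $\Delta$ so that it is independent of $X$ and $\mathsf d(X,Y)\le\Delta$. Put $L\triangleq-\ln P_Y(\mathcal B_\Delta(X))$. We claim that
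$$\mathbb E[L]\le\min\{\rho(r),\,r+H(\Delta)\}.\tag{21}$$

Given $(X,\Delta)$, the output lies in $\mathcal B_\Delta(X)$. Data processing, as in [1, Th. 1], gives $D(P_{Y|X,\Delta}\|P_Y)\ge L$. Hence $\mathbb E[L]\le I(X,\Delta;Y)\le r+H(\Delta)$.

For the other bound, note that $L\le L'\triangleq-\ln P_Y(\mathcal B_{\mathsf d(X,Y)}(X))$. Under $P_X\times P_Y$ and given $X$, the variable $e^{-L'}$ is a distribution function evaluated at a sample from that distribution, so it stochastically dominates a uniform variable. Thus $e^{sL'}$ has mean at most $1/(1-s)$ under $P_X\times P_Y$, for $0<s<1$. The Donsker–Varadhan inequality gives
$$s\,\mathbb E[L]\le r+\ln\frac1{1-s}.$$
Choosing $s=1-1/\rho(r)$ and using (3) completes the proof of (21).

The encoder draws a fresh copy of $\Delta$ privately and picks the first codeword of $\Pi$ in $\mathcal B_\Delta(X)$. For almost every codebook this satisfies (19). Given $(X,\Delta)$, the selected arrival time $T_K$ is exponential with mean $e^L$, so $\mathbb E[\ln T_K]=\mathbb E[L]-\gamma$. Apply (29), fix a codebook, and let $r\downarrow R$. ∎

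Both branches of (20) are asymptotically exact.

**Theorem 5** (distortion profile: worst case). *If $\Delta$ takes finitely many values, all finite, then as $R\to\infty$,*
$$\overline H_\Delta(R)=R+\ln R+H(\Delta)+1-\gamma+O\!\left(\tfrac{\ln R}{R}\right),\tag{22}$$
*where the implied constant depends on the profile. If the law of $\Delta$ has no atoms, then as $R\to\infty$,*
$$\overline H_\Delta(R)=R+2\ln R+2-\gamma+O\!\left(\tfrac{\ln R}{R}\right).\tag{23}$$

*Proof.* The upper bounds follow from (20) and (4).

For the lower bounds, we first record a consequence of (19) for an arbitrary source. Let $\mathcal M\subseteq\mathcal Y$ be finite and nonempty, put $\delta(x)=\min_{y\in\mathcal M}\mathsf d(x,y)$, and take $\Delta$ independent of $X$. Letting $t\uparrow\delta(X)$ in (19) when $\delta(X)>0$, we obtain
$$\mathbb P[Y\in\mathcal M]\le\mathbb P[\mathsf d(X,Y)\ge\delta(X)]\le\mathbb P[\delta(X)\le\Delta].\tag{24}$$

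Let $\Delta=d_J$, where $d_1<\cdots<d_m<\infty$ and $\mathbb P[J=j]=p_j\ge p_{\min}>0$. For $a>0$, define a labeled source by
$$U_j=p_1+\cdots+p_{j-1}+Sp_j,\qquad\beta_j=U_j^a,\qquad b_j=e^{-\beta_{j-1}}-e^{-\beta_j},$$
with $\beta_0=0$. Set $\mathsf d(X,y)=d_{Z_y}$, where $d_*$ is any value larger than $d_m$. The variable $U_J$ is uniform on $(0,1)$.

Given $S$, the reproductions exceed distortion $d_j$ independently, each with probability $e^{-\beta_j}$. So (24) gives $\mathbb P[Y\notin\mathcal M]\ge\mathbb E[e^{-MU_J^a}]$ whenever $|\mathcal M|\le M$. By Lemma 1 and (13),
$$H_X(\Delta)\ge a+\ln a+1-\gamma.\tag{25}$$

For $j\ge2$ we have $U_j-U_{j-1}=(1-S)p_{j-1}+Sp_j\ge p_{\min}$. Hence $\beta_{j-1}/\beta_j\le e^{-ap_{\min}/U_j}$, which also holds for $j=1$. Using $b_j\ge e^{-\beta_j}(\beta_j-\beta_{j-1})$ and $1/(1-e^{-z})\le1+1/z$, we get
$$\ln\frac1{b_j}\le U_j^a+a\ln\frac1{U_j}+\ln\left(1+\frac{U_j}{ap_{\min}}\right).$$
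Kernels that satisfy (14) also satisfy (19). Lemma 2 therefore gives
$$R_X(\Delta)\le a-H(\Delta)+\frac1{a+1}+\int_0^1\ln\left(1+\frac u{ap_{\min}}\right)du.\tag{26}$$

The last two terms of (26) total at most $C/a$, where $C=1+1/(2p_{\min})$. For large $R$, the choice $a=R+H(\Delta)-2C/R$ gives $R_X(\Delta)\le R$. Then (25) proves (22).

Now let $\Delta$ be atomless. Choose $0=d_1<\cdots<d_m$ with $\mathbb P[\Delta<d_j]=(j-1)/m$, and take $d_*=\infty$. (If $\Delta$ is bounded, a finite $d_*$ suffices.) For a distortion measure with these values, (19) says exactly that $\mathbb P[\mathsf d(X,Y)\le d_j|X]\ge j/m$ for all $j$. This is the constraint of the uniform profile on $\{d_1,\ldots,d_m\}$. So the construction above satisfies (25), and (26) becomes
$$R_X(\Delta)\le a+\frac1{a+1}+\int_0^1\ln\left(\frac1m+\frac ua\right)du\ \xrightarrow[m\to\infty]{}\ a-\ln a-1+\frac1{a+1}.$$
For $R\ge1$, take $a=\rho(R-1/R)\ge R$. The limit is then less than $R$, so $R_X(\Delta)\le R$ for large $m$. By (3), $a\ge R+\ln R+1-1/R$, and (25) gives
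$$H_X(\Delta)\ge R+2\ln R+2-\gamma-\frac1R.\qquad∎$$

Labeled sources are used only to obtain the exact constants. The doubled logarithm appears in the most familiar example.

**Theorem 6** (distortion profile: coin flips). *Let $X$ be uniform on $\{0,1\}^n$, let $\mathcal Y=\{0,1\}^n$ with the Hamming distance, and let $\Delta$ be uniform on $\{0,1,\ldots,\lfloor n/4\rfloor\}$. Then*
$$2\ln\frac n6-1\le H_X(\Delta)-R_X(\Delta)\le2\ln n+O(1).\tag{27}$$

*Proof.* The upper bound follows from Theorem 4, since $R_X(\Delta)\le n\ln2$.

Put $m=\lfloor n/4\rfloor+1$ and $B_j=2^{-n}\sum_{i\le j}\binom ni$. For $1\le j\le n/4$ we have $\binom nj\ge3\binom n{j-1}$. Hence $B_j\ge3B_{j-1}$ and $2^{-n}\binom nj\ge\frac23B_j$. Flipping a uniformly chosen set of $\Delta$ coordinates is feasible, so
$$R_X(\Delta)\le n\ln2-\ln m-\mathbb E\left[\ln\binom n\Delta\right]\le\mathbb E\left[\ln\frac1{B_\Delta}\right]-\ln\frac{2m}3.$$

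By (24) and the union bound, $\mathbb P[Y\in\mathcal M]\le\mathbb E[\min\{1,MB_\Delta\}]$ whenever $|\mathcal M|\le M$. This is (12) with $T=U/B_\Delta$, where $U$ is an independent uniform variable. The density of $\ln T$ at $z$ is
$$\frac1m\sum_jB_je^z\,1\{B_je^z\le1\}\le\frac3{2m}.$$
Lemma 1 gives
$$H_X(\Delta)\ge\mathbb E\left[\ln\frac1{B_\Delta}\right]-1+\ln\frac{2m}3.$$
Subtract the two bounds and use $m\ge n/4$. ∎

## Appendix A. Index entropy vs. arrival time

Let $K$ be any random index jointly distributed with the codebook $\Pi$. We show that, for $A,\tau>0$ and $\ell\ge1$,
$$\mathbb E[\ln(1+T_K/\tau)]\le A\ \implies\ H(K|\Pi)\le A+\ln(\tau A)+1,\tag{28}$$
$$\mathbb E[\ln T_K]\le\ell-\gamma\ \implies\ H(K|\Pi)\le\kappa(\ell).\tag{29}$$

The function $\mathsf f(t)=\frac1{\tau A}(1+t/\tau)^{-1-1/A}$ is a probability density on $(0,\infty)$. Hence $\Sigma=\sum_i\mathsf f(T_i)$ has mean one, and $\mathbb E[\ln\Sigma]\le0$. Given $\Pi$, the numbers $\mathsf f(T_i)/\Sigma$ form a distribution on the indices. Therefore
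$$H(K|\Pi)\le\mathbb E\left[\ln\frac{\Sigma}{\mathsf f(T_K)}\right]\le\ln(\tau A)+\left(1+\frac1A\right)A,$$
which is (28).

For (29), use $\ln(1+z)\le\sqrt z$ and $T_K\ge T_1$ to write
$$\ln(1+T_K/\tau)\le\ln(T_K/\tau)+\sqrt{\tau/T_1}.$$
Take $\tau=1/(\pi\ell^2)$. Since $\mathbb E[T_1^{-1/2}]=\sqrt\pi$, the premise of (28) holds with $A=\ell-\gamma+\ln(\pi\ell^2)+1/\ell$. Now $A+\ln\tau=\ell-\gamma+1/\ell$, and
$$\ln A\le\ln\ell+\frac{A-\ell}{\ell}\le\ln\ell+\frac{2\ln\ell+2}{\ell}.$$
Substituting into (28) gives (29).

## Appendix B. Proof of (7)

Write $P=P_{Y|X=x}$, $Q=P_Y$ and $\mathsf v=\mathsf v_x$. For $P_X$-a.e. $x$, we have $D(P\|Q)<\infty$, $P(\mathcal B_d(x))=1$ and $\int\mathsf v\,dP=0$. Let
$$\mathcal A=\mathcal B_d(x)\cap\{dP/dQ>0\}.$$
Discard the codewords outside $\mathcal A$, which can only increase $V=V(x)$. What remains is a Poisson process on $(0,\infty)\times\mathcal A$ with intensity $dt\,Q(dy)$. Write $v_i=\mathsf v(Y_i)$ and $c_i=\ln(1+T_i/\tau)$.

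*The origin is interior.* Let $\mathcal S$ be the support of the law of $\mathsf v$ under $P$. Replacing $\mathbb R^k$ by the span of $\mathcal S$ can only decrease $k$, so assume that $\mathcal S$ spans $\mathbb R^k$. (If $k=0$, the vector $\lambda$ below is absent.) Then $0$ is interior to the convex hull of $\mathcal S$. Otherwise some $\lambda\ne0$ would satisfy $\lambda\cdot\mathsf v\ge0$ $P$-a.s., and the zero mean would force $\lambda\cdot\mathsf v=0$ $P$-a.s.

The measures $P$ and $Q|_{\mathcal A}$ have the same null sets. So almost surely the $v_i$ lie in $\mathcal S$ and visit every open ball that meets $\mathcal S$ infinitely often. A convex set in $\mathbb R^k$ has the same interior as its closure. Hence $0$ is a.s. interior to the convex hull of the $v_i$, and it remains so after any one codeword is deleted.

*The dual program.* Consider the problem
$$\text{maximize }\mu\quad\text{over }(\mu,\lambda)\in\mathbb R\times\mathbb R^k\quad\text{subject to }\ \mu+\lambda\cdot v_i\le c_i\ \text{ for all }i.$$
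The point $(0,0)$ is feasible. Finitely many $v_i$ contain a ball around $0$ in their convex hull, so the feasible points with $\mu\ge0$ form a compact set, and the maximum is attained. Let $\theta=(\mu,\lambda)$ be the unique maximizer with the smallest $\|\lambda\|$. It is a measurable function of the process, since the feasible set is a countable intersection of random closed half-spaces [15, Ch. 14].

We claim that $V\le\mu$. Let $\Phi(z)$ be the infimum of $\sum_iw_ic_i$ over finitely supported probability vectors with $\sum_iw_iv_i=z$. This function is convex, nonnegative and finite near $0$, so it has a subgradient $\lambda_0$ at $0$. Then $c_i\ge\Phi(v_i)\ge V+\lambda_0\cdot v_i$ for every $i$. Thus $(V,\lambda_0)$ is feasible, which proves the claim.

*At most $k+1$ codewords are pivotal.* Let $\theta_i$ be the solution obtained after deleting codeword $i$. Call $i$ *pivotal* if $\theta_i$ violates constraint $i$. In that case $\theta_i\ne\theta$. Since $\theta$ is feasible for the reduced problem, $\theta_i$ lies in the convex set
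$$\mathcal G=\{(\mu',\lambda'):\mu'>\mu\}\cup\{(\mu,\lambda'):\|\lambda'\|<\|\lambda\|\},$$
which contains no feasible point of the full problem.

Suppose that $k+2$ codewords are pivotal. Their solutions $\theta_i$, together with $\theta$, are $k+3$ points in $\mathbb R^{k+1}$. By Radon's theorem, they split into two groups whose convex hulls share a point $\theta'$. Each constraint is violated by at most one of the $k+3$ points. It therefore holds on one whole group, and hence at $\theta'$. So $\theta'$ is feasible. But one of the groups omits $\theta$, so $\theta'\in\mathcal G$, a contradiction.

*The expected number of pivotal codewords.* The Mecke equation [16, Ch. 4] states that, for a Poisson process $\Pi$ with intensity $\Lambda$ and a nonnegative function $F$,
$$\mathbb E\sum_{\zeta\in\Pi}F(\zeta,\Pi\setminus\{\zeta\})=\mathbb E\int F(\zeta,\Pi)\,\Lambda(d\zeta).$$
A new point $(t,y)$ gives a constraint that $\theta$ violates exactly when $t<\tau(e^{\mu+\lambda\cdot\mathsf v(y)}-1)$. Therefore
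$$k+1\ge\tau\,\mathbb E\int_{\mathcal A}\big(e^{\mu+\lambda\cdot\mathsf v}-1\big)^+dQ\ge\tau\left(\mathbb E\int_{\mathcal A}e^{\mu+\lambda\cdot\mathsf v}\,dQ-1\right).$$
For every value of $(\mu,\lambda)$, Jensen's inequality and $\int\mathsf v\,dP=0$ give
$$\int_{\mathcal A}e^{\mu+\lambda\cdot\mathsf v}\,dQ=\int\exp\left(\mu+\lambda\cdot\mathsf v-\ln\frac{dP}{dQ}\right)dP\ge e^{\mu-D(P\|Q)}.\tag{30}$$
The last two displays and $V\le\mu$ prove (7).

## Appendix C. Proof of (15)

For $0<\eta<1$ and $N\ge1$, define a distribution on $\mathcal Y$ by
$$Q(y)=\frac{1-\eta}{N}\,1\{y\le N\}+\frac{\eta}{y(y+1)}.$$
The sets $\mathcal Z_j=\{y:Z_y=j\}$ are disjoint and a.s. nonempty. The kernel $P_{Y|X}=\sum_jp_jQ(\cdot|\mathcal Z_j)$ satisfies (14), and
$$I(X;Y)\le D(P_{Y|X}\|Q|P_X)=\sum_jp_j\,\mathbb E\left[\ln\frac{p_j}{Q(\mathcal Z_j)}\right].$$
By the strong law of large numbers, $Q(\mathcal Z_j)$ converges a.s., as $N\to\infty$, to a limit that is at least $(1-\eta)b_j(S)$.

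Let $G_j=\min\mathcal Z_j$. For all $N$ we have $0\le-\ln Q(\mathcal Z_j)\le\ln(2G_j^2/\eta)$. Given $S$, the variable $G_j$ is geometric with mean $1/b_j(S)$, so $\mathbb E[\ln G_j]\le\mathbb E[\ln(1/b_j(S))]<\infty$. Let $N\to\infty$ using dominated convergence, and then let $\eta\downarrow0$.

## Appendix D. Proof of (18)

Use the notation $P,Q,\mathsf v,\mathcal A$ of Appendix B, with $\mathsf v$ now real-valued. If $\mathsf v=0$ $P$-a.s., put all the weight on the first codeword in $\mathcal A$. Its expected cost is $-\ln Q(\mathcal A)-\gamma\le D(P\|Q)-\gamma$. So assume that $\mathsf v$ takes both signs with positive probability.

Suppose first that $\mathsf v$ is bounded on $\mathcal A$. Color each codeword in $\mathcal A$ by the sign of $\mathsf v$, using an independent fair coin when $\mathsf v=0$. Define
$$q_\pm(\lambda)=\int_{\mathcal A}\Big(1\{\pm\mathsf v>0\}+\tfrac12\,1\{\mathsf v=0\}\Big)e^{\lambda\mathsf v}\,dQ.$$
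The difference $q_+-q_-$ is continuous and tends to $\pm\infty$ as $\lambda\to\pm\infty$. Choose $\lambda$ with $q_+(\lambda)=q_-(\lambda)\triangleq q$. By (30), $2q\ge e^{-D(P\|Q)}$.

In each color, select the codeword $i_\pm$ that minimizes $T_ie^{-\lambda\mathsf v(Y_i)}$, and call the minimum $E_\pm$. By the marking and mapping theorems [16, Ch. 5], the pairs $(T_ie^{-\lambda\mathsf v(Y_i)},Y_i)$ of the two colors form independent Poisson processes, each with arrival rate $q$ and i.i.d. marks. Thus $E_+$ and $E_-$ are exponential with rate $q$ and independent of $(Y_{i_+},Y_{i_-})$.

Since $\mathsf v(Y_{i_-})\le0\le\mathsf v(Y_{i_+})$, there are balanced weights $w_\pm$ that depend only on these two values. Balance cancels the terms in $\lambda$, so
$$\mathbb E\big[w_+\ln T_{i_+}+w_-\ln T_{i_-}\big]=\mathbb E\big[w_+\ln E_++w_-\ln E_-\big]=-\ln q-\gamma\le D(P\|Q)+\ln2-\gamma.$$

If $\mathsf v$ is unbounded, restrict $P$ to $\{|\mathsf v|\le N\}$ for large $N$. Multiply its part on $\{\mathsf v>0\}$ by the constant that restores the zero mean, and normalize to obtain $P_N$. That constant tends to one, so $dP_N/dP\to1$ boundedly and $D(P_N\|Q)\to D(P\|Q)$. The definition of a balanced vector is unchanged. Apply the bounded case to $P_N$ and let $N\to\infty$.
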